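\documentclass[a4paper]{amsart}

\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{con}{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\crefname{equation}{Eq.}{Eqs.}
\crefname{section}{Sec.}{Sections}
\crefname{table}{Tab.}{Tables}
\crefname{thm}{Thm.}{Theorems}
\crefname{lem}{Lem.}{Lemmas}
\crefname{cor}{Cor.}{Corollaries}
\crefname{con}{Conj.}{Conjectures}
\crefname{defn}{Def.}{Definitions}
\crefname{assum}{Assumption}{Assumptions}
\crefname{rem}{Rem.}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

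\title{Cascading Minimization in Quasi-Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 68Q32, 34A60, 49J52}
\keywords{implicit bias, quasi-homogeneous networks, gradient flow, maximum margin, ReLU networks with biases}

\begin{document}

\begin{abstract}
Once a homogeneous network fits its data, gradient flow drives it towards a Karush--Kuhn--Tucker point of a maximum-margin problem. Biases destroy homogeneity but leave a grading of the parameters. Kunin, Yamamura, Ma, and Ganguli conjectured that the flow then performs a cascading minimization: it discards some of the blocks of highest grade and minimizes, to first order, the norm of the highest block that remains. We settle this conjecture.

For an arbitrary quasi-homogeneous network, we prove that the conjectured conclusion holds exactly when the normalized margin has a positive limit. For two-layer ReLU networks with all biases trained, with or without a linear skip connection, we prove that the normalized margin never degenerates. This gives an implicit-bias theorem for these networks whose only hypothesis is that the total loss falls below one.

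At every depth $L\ge3$ the conjecture is false, for all positive gradings at once. On three points of the real line we exhibit a gradient flow along which the decision boundary runs into a training point, at distance asymptotic to $\frac12(2\log t)^{-1/(2L-2)}$. At depth three this happens from an open set of initializations.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec-1}

A classifier trained on an exponentially decaying loss keeps changing long after it fits its data, and the theory of implicit bias asks where it goes. Linear models converge in direction to the maximum-margin separator \cite{soudry}. For homogeneous networks, Lyu and Li \cite{lyu-li} proved that every limit direction is a Karush--Kuhn--Tucker (KKT) point of the margin problem, and Ji and Telgarsky \cite{ji-telgarsky} proved that the direction converges when the network is definable. Recent work carries the homogeneous theory to other optimizers \cite{gronich-vardi,jacobs-montufar}.

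A ReLU network with a bias in any layer after the first is not homogeneous. It does scale under a weighted action
\[
r\star\theta=(r^{\lambda_1}\theta_1,\dots,r^{\lambda_d}\theta_d),\qquad f(x;r\star\theta)=r\,f(x;\theta),
\]
in which each parameter has its own grade $\lambda_j$. Kunin, Yamamura, Ma, and Ganguli \cite{kunin} call such networks quasi-homogeneous. They prove that gradient flow minimizes, in the KKT sense, the norm of the block of highest grade. Their theorem assumes that the normalized parameters converge, and that every separating parameter has a top block of non-negligible size. The second assumption is severe: in a fully connected network the top block is the output bias, and the assumption fails whenever the data can be separated without it. They conjecture that in general the flow discards blocks from the top down and minimizes the norm of the first block it keeps (\cref{con:cascade}).

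Two other results bear on the question. Nacson et al.\ \cite{nacson} studied sums of homogeneous models of different degrees, and showed that the norm-constrained minimizers of the loss discard the shallowest summand when it is not needed. That result concerns minimizers rather than the trajectory. Cai et al.\ \cite{cai} treat the trajectory for a broad class of nearly homogeneous networks. They assume that the loss falls below a threshold that shrinks with the parameter norm, and they obtain a KKT point for the leading homogeneous part of the network. Their theorem therefore applies only when that part separates the data by itself.

This paper decides the conjecture. The quantity that governs it is
\[
z(t)=m(t)^{-1}\star\theta(t),\qquad m=\log(1/\cL),
\]
the trajectory rescaled to unit margin, where $\cL$ is the loss. \Cref{sec-3} proves that the cascade takes place whenever $z$ is bounded, for any number of grades and without assuming convergence (\cref{thm:cascade}). The proof descends through the grades with one energy for each. As a consequence, the conjectured conclusion holds if and only if the normalized limit has positive margin (\cref{cor:criterion}).

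For homogeneous networks $z$ is always bounded. With several grades this is no longer automatic, because the available monotone quantity barely constrains the blocks of low grade. \Cref{sec-4} proves boundedness for two-layer ReLU networks with all biases, for every width and every dataset (\cref{thm:two-layer}). The tool is Hoffman's error bound for systems of linear inequalities.

\Cref{sec-5} shows that this stops at depth two. At every depth $L\ge3$ we compute the asymptotics of a gradient flow on three data points (\cref{thm:counterexample}). Each parameter follows a power of $\log t$, but the exponents do not form a grading of the network, and the normalized classifier converges to a function that jumps at a training point. Discontinuous limits of networks of fixed size are well known \cite{petersen}, and gradient flow on homogeneous networks can select classifiers of small robustness radius \cite{vardi}. In the homogeneous case, however, that radius stays bounded below in time. Here it tends to zero.

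\section{Background: Graded Parameters and Gradient Flow}
\label{sec-2}

This section sets out the framework of \cite{lyu-li,kunin} and states the conjecture. Throughout, $|\cdot|$ is the Euclidean norm, $\sigma(x)=\max\{x,0\}$, and $\partial$ is the Clarke subdifferential \cite{clarke}. The letter $C$ denotes a positive constant that may depend on the network, the data, and the trajectory, but not on time.

\subsection{Gradings}

\begin{defn}
\label{def:grading}
A \emph{grading} of a network $f(x;\theta)$, $\theta\in\R^d$, is a nonzero matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_j\ge0$ such that $f(x;r\star\theta)=rf(x;\theta)$ for all $x$, $\theta$, and $r>0$. It is \emph{positive} if every $\lambda_j>0$. The \emph{block} $\theta_\lambda$ consists of the coordinates of grade $\lambda$, and $\lmax$ is the largest grade. If $\Lambda\theta\ne0$, the \emph{normalization} $\hat\theta$ is the unique point $r\star\theta$ with $\ip{\hat\theta}{\Lambda\hat\theta}=1$.
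\end{defn}

The depth of a fully connected ReLU network is its number $L$ of affine layers. Its \emph{standard grading} gives every weight the grade $1/L$ and every bias of layer $l$ the grade $l/L$. Rescaling hidden units produces many other gradings.

\subsection{Gradient Flow}

Given data $(x_i,y_i)_{i=1}^n$ with $y_i=\pm1$, set
\[
q_i(\theta)=y_if(x_i;\theta),\qquad q_{\min}=\min_iq_i,\qquad \cL=\sum_ie^{-q_i}.
\]

\begin{assum}
\label{assum:flow}
Each $q_i$ is locally Lipschitz and admits a chain rule: along any absolutely continuous curve, at almost every time, the derivative of $q_i$ equals the inner product of the velocity with every element of $\partial q_i$. The curve $\theta\colon[0,\infty)\to\R^d$ is locally absolutely continuous, satisfies $d\theta/dt\in-\partial\cL(\theta)$ almost everywhere, and has $\cL(\theta(0))<1$.
\end{assum}

ReLU networks admit the chain rule because they are locally Lipschitz and semialgebraic \cite{davis}. Solutions exist locally by \cite{aubin-cellina}, and globally because $\int|d\theta/dt|^2dt\le\cL(\theta(0))$. \Cref{assum:flow} is in force throughout, and identities involving derivatives hold almost everywhere. Put
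\[
m=-\log\cL\le q_{\min},\qquad p_i=e^{m-q_i},\qquad H=\sum_ip_i(q_i-m)\in[0,\log n],
\]
so that $p$ is a probability vector with entropy $H$. A prime denotes the derivative in the time $s$ defined by $ds=\cL\,dt$. By the sum rule for $\partial$ and the chain rule,
\begin{equation}
\label{eq:flow}
\theta'=g\in\sum_ip_i\,\partial q_i(\theta),\qquad m'=|g|^2 .
\end{equation}
Euler's identity $\ip{\Lambda\theta}{\nabla q_i}=q_i$ passes to limits and convex combinations of gradients, so
\begin{equation}
\label{eq:euler}
\ip{\Lambda\theta}{g}=m+H .
\end{equation}
The following monotonicity argument is that of \cite{lyu-li}, as extended in \cite{kunin}.

\begin{lem}
\label{lem:basic}
We have $\ip{\theta}{\Lambda\theta}\le Cm^{2\lmax}$ and $m'\ge m^{2-2\lmax}/C$, and $m\to\infty$ as $t\to\infty$.
\end{lem}

\begin{proof}
Let $V=\frac12\ip{\theta}{\Lambda\theta}$. By \cref{eq:euler}, $V'=m+H\ge m\ge m(0)>0$. Since $|\Lambda\theta|^2\le2\lmax V$, Cauchy--Schwarz gives
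\[
m'\ge\frac{(V')^2}{2\lmax V}\ge\frac{mV'}{2\lmax V}\ge\frac{m^2}{2\lmax V}.
\]
Hence $V/m^{2\lmax}$ is nonincreasing, and both inequalities follow. If $m$ were bounded, then $\cL$ would be bounded below and $s$ would tend to infinity. This would force $V\to\infty$, contradicting the first inequality.
\end{proof}

\subsection{The Cascade Problems}

\begin{defn}
\label{def:kkt}
For a grade $\lambda>0$, the \emph{cascade problem at level $\lambda$} is
\[
(\mathrm P_\lambda)\qquad\text{minimize }\tfrac12|z_\lambda|^2\quad\text{subject to}\quad q_i(z)\ge1\ \text{for all }i,\qquad z_\mu=0\ \text{for all }\mu>\lambda .
\]
A feasible $z$ is a \emph{KKT point} if there are $\alpha_i\ge0$ with $\alpha_i(q_i(z)-1)=0$, and $\zeta_i\in\partial q_i(z)$, such that the block of $\sum_i\alpha_i\zeta_i$ of grade $\lambda$ is $z_\lambda$ and its blocks of lower grade vanish. The higher blocks are absorbed by the multipliers of the equality constraints.
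\end{defn}

The main theorem of \cite{kunin} produces a KKT point of $(\mathrm P_{\lmax})$ when $\hat\theta(t)$ converges and \emph{conditional separability} holds, meaning that $|\hat\theta_{\lmax}|$ is bounded away from zero on $\{q_{\min}>0\}$. Their conjecture removes the second hypothesis. In our notation it takes the following form.

\begin{con}[Cascading Minimization \cite{kunin}]
\label{con:cascade}
If $\hat\theta(t)$ converges to $\hat\theta_\infty$, then $r\star\hat\theta_\infty$ is a KKT point of $(\mathrm P_\lambda)$ for some $r>0$ and some grade $\lambda>0$.
\end{con}

\begin{rem}
\label{rem:choice}
The statement depends on the grading, and a poor choice makes it fail trivially. For a single margin $q=\theta_1\theta_2$ with grades $(\frac13,\frac23)$, the flow along $\theta_1=\theta_2$ has $\hat\theta\to(\sqrt3,0)$, which has margin zero, whereas the grades $(\frac12,\frac12)$ give a KKT point. A meaningful counterexample must therefore defeat every grading of the network.
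\end{rem}

\Cref{tab:results} compares the known results with those proved below.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Networks & Hypotheses beyond $\cL<1$ & Conclusion\\
\midrule
\cite{lyu-li} & homogeneous & none & KKT\\
\cite{kunin} & quasi-homogeneous & convergence, cond.\ separability & KKT at level $\lmax$\\
\cite{cai} & nearly homogeneous & norm-dependent loss threshold & KKT for leading part\\
\cref{thm:cascade} & quasi-homogeneous & $z$ bounded & cascade\\
\cref{thm:two-layer} & ReLU, depth $2$ & none & cascade\\
\cref{thm:counterexample} & ReLU, depth $\ge3$ & --- & cascade can fail\\
\bottomrule
\end{tabular}
\caption{Implicit bias of gradient flow after the data are fitted.}
\label{tab:results}
\end{table}

\section{The Cascade Along Bounded Trajectories}
\label{sec-3}

By \cref{lem:basic} we may use $\tau=\log m$ as time, and a dot denotes $d/d\tau$. The point $z=m^{-1}\star\theta$ satisfies $1\le q_{\min}(z)\le1+(\log n)/m$. This section writes the flow in terms of $z$ and then works through the blocks from the highest grade down.

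\begin{lem}
\label{lem:rescaled}
Define $G_\mu=m^{\mu-1}g_\mu$ and $N=\sum_\mu m^{-2\mu}|G_\mu|^2$. Then $G\in\sum_ip_i\,\partial q_i(z)$, and
\begin{equation}
\label{eq:rescaled}
G_\mu=m^{2\mu}N\,(\dot z_\mu+\mu z_\mu),\qquad
\ip{\Lambda z}{G}\ge1,\qquad
\ip{G}{\dot z}\le0 .
\end{equation}
\end{lem}

\begin{proof}
Differentiating $q_i(r\star z)=rq_i(z)$ in $z$ shows that the block of grade $\mu$ of a subgradient scales by $r^{1-\mu}$, which gives the inclusion. By \cref{eq:flow}, $\dot\theta=mg/|g|^2$, and $|g|^2=m^2N$. Comparing with $\dot\theta_\mu=m^\mu(\dot z_\mu+\mu z_\mu)$ gives the first identity. \Cref{eq:euler} becomes $\ip{\Lambda z}{G}=1+H/m$. The first identity gives $\ip{G}{\dot z+\Lambda z}=1$, so $\ip{G}{\dot z}=-H/m$.
\end{proof}

\begin{thm}
\label{thm:cascade}
Suppose $z$ is bounded. Then there is a grade $\lambda>0$ such that:
\begin{enumerate}
\item[(i)] $|z_\mu|=O(m^{-\delta})$ for some $\delta>0$ and every $\mu>\lambda$;
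\item[(ii)] $|z_\lambda|$ converges to a positive limit, and $\int^\infty|\dot z_\lambda|^2d\tau<\infty$;
\item[(iii)] there is a set $\mathcal T\subset\R$ of finite measure such that every limit point of $z$, as $\tau\to\infty$ outside $\mathcal T$, is a KKT point of $(\mathrm P_\lambda)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $z$ is bounded, so are the sets $\partial q_i(z)$ and the vector $G$. As $\ip{\Lambda z}{G}\ge1$, the blocks of positive grade cannot all tend to zero. Let $\lambda>0$ be the largest grade whose block does not tend to zero, and put $B=m^{2\lambda}N$. All estimates below are for large $\tau$.

(i) The blocks above $\lambda$ tend to zero, so $\sum_{\mu\le\lambda}\mu\ip{z_\mu}{G_\mu}\ge\frac12$. Therefore
\[
B\ge\sum_{\mu\le\lambda}|G_\mu|^2\ge1/C .
\]
For $\mu>\lambda$, \cref{eq:rescaled} now gives $|\dot z_\mu+\mu z_\mu|\le Ce^{-2(\mu-\lambda)\tau}$. Choose $\delta>0$ smaller than $\mu$ and $2(\mu-\lambda)$ for all such $\mu$. Integration gives
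\begin{equation}
\label{eq:upper-blocks}
|z_\mu|+|\dot z_\mu|\le Ce^{-\delta\tau}\qquad(\mu>\lambda).
\end{equation}

(ii) Define
\[
E=\frac12\sum_{\mu\le\lambda}\mu\,m^{2(\mu-\lambda)}|z_\mu|^2,\qquad
D=\sum_{\mu\le\lambda}m^{2(\mu-\lambda)}|\dot z_\mu|^2 .
\]
The weights $m^{2(\mu-\lambda)}$ are nonincreasing. Hence \cref{eq:rescaled,eq:upper-blocks} give
\[
\dot E+D\le\sum_{\mu\le\lambda}m^{2(\mu-\lambda)}\ip{\dot z_\mu+\mu z_\mu}{\dot z_\mu}
=\frac1B\sum_{\mu\le\lambda}\ip{G_\mu}{\dot z_\mu}
\le-\frac1B\sum_{\mu>\lambda}\ip{G_\mu}{\dot z_\mu}\le Ce^{-\delta\tau}.
\]
Since $E\ge0$, it follows that $E$ converges and $\int^\infty D\,d\tau<\infty$. Boundedness of $z$ gives $E-\frac\lambda2|z_\lambda|^2\to0$. So $|z_\lambda|$ converges, and the limit is positive by the choice of $\lambda$.

(iii) Choose $\tau_k\to\infty$ with $\int_{\tau_k}^\infty D\le4^{-k}$. Let $\mathcal T$ be the union of the sets $\{\tau\ge\tau_k:D>2^{-k}\}$, together with the null set on which \cref{lem:rescaled} fails. Then $\mathcal T$ has finite measure, and $D\to0$ outside it. Outside $\mathcal T$ we thus have
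\[
G_\lambda=B\,(\lambda z_\lambda+o(1)),\qquad G_\mu=B\,m^{\mu-\lambda}\cdot o(1)\quad(\mu<\lambda).
\]
The first relation and (ii) show that $B$ is bounded there, and the second then gives $G_\mu\to0$ for $\mu<\lambda$.

Let $z\to z^*$ along a sequence of times outside $\mathcal T$, and write $G=\sum_ip_i\zeta_i$ with $\zeta_i\in\partial q_i(z)$. Along a subsequence, $B\to B^*>0$, $p\to p^*$, and $\zeta_i\to\zeta_i^*$. The Clarke subdifferential has closed graph, so $\zeta_i^*\in\partial q_i(z^*)$. The point $z^*$ is feasible by (i), and the multipliers $\alpha_i=p_i^*/(\lambda B^*)$ satisfy the stationarity conditions of \cref{def:kkt}. If $q_i(z^*)>1$, then $p_i=e^{-m(q_i(z)-1)}\to0$, so $\alpha_i=0$.
\end{proof}

\begin{cor}
\label{cor:criterion}
Suppose $\hat\theta(t)\to\hat\theta_\infty$. The conclusion of \cref{con:cascade} holds if and only if $q_{\min}(\hat\theta_\infty)>0$, and in that case $z$ converges.
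\end{cor}

\begin{proof}
Feasibility of $r\star\hat\theta_\infty$ requires a positive margin. Conversely, $z=r\star\hat\theta$ with $r=q_{\min}(z)/q_{\min}(\hat\theta)\to1/q_{\min}(\hat\theta_\infty)$. So $z$ converges to a point on the orbit of $\hat\theta_\infty$, and \cref{thm:cascade}(iii) applies.
\end{proof}

\begin{cor}
\label{cor:conditional}
For a positive grading, conditional separability implies the conclusions of \cref{thm:cascade} with $\lambda=\lmax$, whether or not $\hat\theta$ converges.
\end{cor}

\begin{proof}
Write $z=r\star\hat\theta$, where $\hat\theta$ ranges over a compact set. By \cref{lem:basic}, $r^{\lmax}|\hat\theta_{\lmax}|=|z_{\lmax}|\le C$, so $r$ and $z$ are bounded. Also $1\le q_{\min}(z)\le Cr$, so $z_{\lmax}$ does not tend to zero.
\end{proof}

\section{Two-Layer Networks with Biases}
\label{sec-4}

\Cref{sec-3} reduced the conjecture to boundedness of $z$. We now prove boundedness for
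\begin{equation}
\label{eq:two-layer}
f(x;\theta)=\sum_{j=1}^{n_1}a_j\,\sigma(\ip{w_j}{\tilde x})+\ip{v}{\Phi(x)},\qquad\tilde x=(x,1),
\end{equation}
where $\Phi$ is any fixed finite-dimensional feature map. The choice $\Phi=1$ gives the usual network with an output bias, and $\Phi(x)=\tilde x$ adds a linear skip connection. The block $u=(a_j,w_j)_j$ has grade $\frac12$ and $v$ has grade $1$, so $z=(z_u,z_v)=(u/\sqrt m,\,v/m)$. \Cref{lem:basic} gives
\begin{equation}
\label{eq:apriori}
|u|+|v|\le Cm,\qquad m'\ge1/C,
\end{equation}
and the task is to improve the bound on $u$ to $C\sqrt m$. We consider only times at which $m\ge2$.

Put $\psi_i=y_i\Phi(x_i)$ and $h_{ij}=y_ia_j\sigma(\ip{w_j}{\tilde x_i})$, so that $q_i=\sum_jh_{ij}+\ip{v}{\psi_i}$. By \cref{eq:flow} there are $t_{ij}\in p_i\,\partial\sigma(\ip{w_j}{\tilde x_i})$ such that
\[
w_j'=a_jr_j,\qquad a_j'=\ip{w_j}{r_j},\qquad v'=g_v=\sum_ip_i\psi_i,\qquad\text{where } r_j=\sum_it_{ij}y_i\tilde x_i .
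\]
In particular $a_j^2-|w_j|^2$ is constant, which is the balancing law of \cite{du}. Consequently
\begin{equation}
\label{eq:neuron}
|w_j|^2\le a_j^2+C,\qquad|h_{ij}|\le C(1+a_j^2),\qquad|a_j||r_j|\le|g_u|,\qquad|g_v|\le C .
\end{equation}

\subsection{A Polyhedral Error Bound}

If the gradient on the large neurons is small, then $p$ is close to a weighting of the data under which those neurons contribute nothing. The next lemma makes this quantitative.

For a set $S$ of data points and a set $J$ of neurons, let $\mathcal K(S,J)$ be the set of vectors $p^*\ge0$ supported on $S$ for which there exist $t_{ij}^*\in p_i^*\,\partial\sigma(\ip{w_j}{\tilde x_i})$ with $\sum_it_{ij}^*y_i\tilde x_i=0$ for all $j\in J$. This is a polyhedral cone. It depends on $\theta$ only through the signs of the preactivations, so only finitely many such cones occur.

\begin{lem}
\label{lem:hoffman}
Every $p^*\in\mathcal K(S,J)$ satisfies $\sum_ip_i^*h_{ij}=0$ for $j\in J$. Moreover, for a constant $C_H$ depending only on the data and the width, some $p^*\in\mathcal K(S,J)$ satisfies
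\[
\|p-p^*\|_1\le C_H\Bigl(\sum_{j\in J}|r_j|+\sum_{i\notin S}p_i\Bigr).
\]
\end{lem}

\begin{proof}
Since $\sigma(x)=\xi x$ for every $\xi\in\partial\sigma(x)$, we have $\sum_ip_i^*h_{ij}=a_j\ip{w_j}{\sum_it_{ij}^*y_i\tilde x_i}=0$. Hoffman's theorem \cite{hoffman} states that for every matrix $A$ there is a constant $C_A$ such that the distance from any $x$ to $\{y:Ay\le0\}$ is at most $C_A|(Ax)_+|$. The conditions on $(p^*,t^*)$ form one of finitely many such systems. The pair $(p,t)$ satisfies all of them except $p_i=0$ for $i\notin S$ and $r_j=0$ for $j\in J$.
\end{proof}

We apply this twice, with different thresholds. The first application concerns
\[
R=\tfrac12\ip{u}{g_u}=\sum_{i,j}p_ih_{ij}=m+H-\ip{v}{g_v}.
\]

\begin{lem}
\label{lem:radial}
We have $|R|\le C(\sqrt m\,|g_u|+1)$ and $(|z_v|^2)'\le C/m^2$. In particular $|z_v|$ converges, and $\lim|z_v|^2\le|z_v|^2+C/m$.
\end{lem}

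\begin{proof}
Take $S=\{i:q_i\le2m\}$ and $J=\{j:a_j^2\ge m\}$. A neuron $j\notin J$ contributes $a_j\ip{w_j}{r_j}$ to $R$, which is at most $C\sqrt m\,|g_u|$ in absolute value by \cref{eq:neuron}. For the others put
\[
h_i^J=\sum_{j\in J}h_{ij}=q_i-\ip{v}{\psi_i}-\sum_{j\notin J}h_{ij},\qquad\text{so that}\quad|h_i^J|\le q_i+Cm .
\]
If $i\notin S$, then $p_i\le e^{-q_i/2}\le e^{-m}$, and hence $p_i|h_i^J|\le C$. With $p^*$ from \cref{lem:hoffman},
\[
\Bigl|\sum_{i\in S}p_ih_i^J\Bigr|=\Bigl|\sum_{i\in S}(p_i-p_i^*)h_i^J\Bigr|\le Cm\Bigl(\frac{|g_u|}{\sqrt m}+e^{-m}\Bigr).
\]
This proves the bound on $R$. Next, Cauchy--Schwarz and $m-\ip{v}{g_v}=R-H$ give
\[
\begin{split}
\tfrac12m^3(|z_v|^2)'&=m\ip{v}{g_v}-|v|^2|g_v|^2-|v|^2|g_u|^2\le\ip{v}{g_v}(R-H)-|v|^2|g_u|^2\\
&\le C|v|\bigl(\sqrt m\,|g_u|+1\bigr)-|v|^2|g_u|^2\le Cm .
\end{split}
\]
By \cref{eq:apriori}, the integral of $m^{-2}ds$ over all later times is at most $C/m$. The remaining claims follow.
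\end{proof}

The second application concerns the case in which the block $v$ survives. Write $g_v=g_\parallel\,v/|v|+g_\perp$ with $g_\perp\perp v$, and set
\[
\Gamma=m/|v|,\qquad Q=|g_\perp|^2+|g_u|^2 .
\]

\begin{lem}
\label{lem:gap}
If $\Gamma\to\gamma\in(0,\infty)$, then $\gamma^2-\Gamma^2\le\frac32Q+C/m$ at all sufficiently late times.
\end{lem}

\begin{proof}
The left side tends to zero, so we may assume $|g_u|\le1$. Let $T\ge1$ be a constant to be fixed, and take $J=\{j:a_j^2\ge T\}$ and $S=\{i:q_i\le m+\log m\}$. Then $p_i\le1/m$ for $i\notin S$. When $T$ and $m$ are large, the vector supplied by \cref{lem:hoffman} is nonzero. Normalizing it, we obtain a probability vector $p^*\in\mathcal K(S,J)$ with
\[
\varepsilon:=\|p-p^*\|_1\le2C_H\bigl(n_1|g_u|/\sqrt T+n/m\bigr).
\]
Put $\psi^*=\sum_ip_i^*\psi_i$. We bound $|\psi^*|$ from below and from above.

For every probability vector $p^\circ\in\mathcal K(S,J)$, \cref{lem:hoffman} and \cref{eq:neuron} give
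\begin{equation}
\label{eq:dual}
\Bigl\langle\sum_ip_i^\circ\psi_i,\,v\Bigr\rangle=\sum_ip_i^\circ q_i+O(T).
\end{equation}
Since $q_i\ge m$, the minimum of $|\sum_ip_i^\circ\psi_i|$ over these vectors is at least $\Gamma-CT/m$, which tends to $\gamma$. This minimum depends only on the cone, so it takes finitely many values. It is therefore at least $\gamma$ at all late times, and in particular $|\psi^*|\ge\gamma$.

For the upper bound, the definition of $S$ gives $0\le\sum_ip_i^*(q_i-m)\le H+\varepsilon\log m$. By \cref{eq:dual}, the component of $\psi^*$ along $v$ has square at most
\[
\Gamma^2+C\,\frac{1+|g_u|\log m}{m}\le\Gamma^2+\tfrac12|g_u|^2+\frac Cm ,
\]
where $C$ now depends on $T$. The component orthogonal to $v$ has length at most $|g_\perp|+\varepsilon\max_i|\psi_i|$. Its square is therefore at most
\[
\tfrac32|g_\perp|^2+3\varepsilon^2\max_i|\psi_i|^2\le\tfrac32|g_\perp|^2+|g_u|^2+\frac C{m^2},
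\]
provided $T$ is large in terms of the data and the width. Fix such a $T$. Adding the two estimates gives $\gamma^2\le|\psi^*|^2\le\Gamma^2+\frac32Q+C/m$.
\end{proof}

\subsection{The Two Alternatives}

\begin{thm}
\label{thm:two-layer}
For the network of \cref{eq:two-layer}, at any width and on any dataset, $z$ is bounded along every gradient flow whose loss falls below $1$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $|v|=O(\log m)$, and every limit point of $z$ is a KKT point of $(\mathrm P_{1/2})$, the problem of minimizing $|u|^2$ at unit margin with $v=0$.
\item[(ii)] $|v|=m/\gamma+O(1)$ for some $\gamma>0$, and every limit point of $z$ is a KKT point of $(\mathrm P_1)$, the problem of minimizing $|v|^2$ at unit margin with $u$ free.
\end{enumerate}
In particular \cref{con:cascade} holds for this network and grading.
\end{thm}

\begin{proof}
By \cref{lem:radial}, $|z_v|$ converges. We distinguish whether the limit is zero.

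Suppose $z_v\to0$. Then $R\ge m-C|v|\ge m/2$ eventually, and \cref{lem:radial} gives $m'\ge|g_u|^2\ge m/C$. Hence $s\le C\log m$, and $|v|\le C\log m$ because $g_v$ is bounded. Since $2R\le|u||g_u|$,
\[
(\log|u|^2)'=\frac{4R}{|u|^2}\le\frac{|g_u|^2}{R}\le\frac{m'}{m-C\log m}.
\]
Integrating gives $\log|u|^2\le\log m+C$. So $z$ is bounded, and \cref{thm:cascade} applies with $\lambda=\frac12$. By parts (i) and (ii) of that theorem, $z$ is uniformly continuous in $\tau$.

Suppose instead that $\Gamma=1/|z_v|\to\gamma\in(0,\infty)$. Put
\[
\Delta=\gamma|v|-m,\qquad U=\Gamma(\gamma-\Gamma)=\Gamma^2\Delta/m .
\]
The last claim of \cref{lem:radial} gives $\Delta\ge-C$. We also have $g_\parallel=\Gamma+(H-R)/|v|$, so the same lemma gives $|g_\parallel-\Gamma|\le C(|g_u|/\sqrt m+1/m)$. As $g_\parallel$ and $\Gamma$ are bounded,
\[
\Delta'=g_\parallel(\gamma-g_\parallel)-Q\le U+C|g_\parallel-\Gamma|-Q\le U-\tfrac78Q+\frac Cm .
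\]
By \cref{lem:gap}, $U\le\frac12(\gamma^2-\Gamma^2)\le\frac34Q+C/m$ at late times. Using this inequality twice,
\begin{equation}
\label{eq:deficit}
\Delta'\le-\frac Q8+\frac Cm,\qquad\Delta'\le\frac{C-\Gamma^2\Delta/6}{m}.
\end{equation}
The second inequality shows that $\Delta$ is bounded above, so $\Delta=O(1)$.

Now consider a time interval on which $m$ runs from $M$ to $2M$. By \cref{eq:apriori} its length in $s$ is at most $CM$, so the first inequality of \cref{eq:deficit} gives $\int Q\,ds\le C$ on it. For two times $s_1<s_2$ in this interval, Cauchy--Schwarz gives
\[
|u(s_2)-u(s_1)|\le C(s_2-s_1)^{1/2}\le C\bigl(m(s_2)-m(s_1)\bigr)^{1/2}.
\]
Summing over dyadic values of $M$ yields $|u|\le C\sqrt m$. So $z$ is bounded, and \cref{thm:cascade} applies with $\lambda=1$. The same estimate, together with $|v'|\le C\le Cm'$, shows that $z$ is uniformly continuous in $\tau$.

In both cases, let $z(\tau_k)\to z^*$ with $\tau_k\to\infty$. The exceptional set $\mathcal T$ has finite measure, so there are $\tilde\tau_k\notin\mathcal T$ with $\tilde\tau_k-\tau_k\to0$. Uniform continuity gives $z(\tilde\tau_k)\to z^*$, and $z^*$ is a KKT point.
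\end{proof}

\begin{rem}
\label{rem:robust}
Alternative (ii) is forced whenever the hidden units cannot separate the data by themselves, for instance when $n_1=1$ and both labels occur. In either alternative, if $\Phi$ is Lipschitz then the functions $f(\cdot;z)=f(\cdot;\theta)/m$ are uniformly Lipschitz. The distance from the training points to the decision boundary therefore stays bounded away from zero.
\end{rem}

\section{Failure at Depth Three and Beyond}
\label{sec-5}

One more hidden layer is enough to break the conclusion of \cref{rem:robust}, and with it the conjecture. The data are three points of $\R$:
\begin{equation}
\label{eq:data}
(x_0,y_0)=(0,-1),\qquad(x_1,y_1)=(-1,1),\qquad(x_2,y_2)=(1,1).
\end{equation}
We follow a flow that holds $x_0$ at the kinks of two hidden units. Such a flow has four conserved quantities, which reduce it to a system in three variables.

\subsection{The Network and Its Gradient}

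Fix $L\ge3$, and put $k=L-3$ and $\kappa=L-1$. Define
\[
\begin{split}
h_0(x)&=a_1\,\sigma\bigl(b_1-v_1\sigma(wx+\beta)\bigr)+a_2\,\sigma\bigl(v_2\sigma(wx+\beta)-b_2\bigr),\\
h_j(x)&=\omega_j\,\sigma\bigl(h_{j-1}(x)+\eta_j\bigr)\quad(1\le j\le k),\qquad f(x;\theta)=h_k(x)-c .
\end{split}
\]
Up to the signs of three coordinates, this is the general fully connected ReLU network of depth $L$ with hidden widths $1,2,1,\dots,1$. Write $\Omega=\omega_1\cdots\omega_k$, with $\Omega=1$ if $k=0$, and
\[
X_1=b_1-v_1\beta,\qquad X_2=v_2\beta-b_2 .
\]
Let $\mathcal U$ be the set of parameters with all $\eta_j=0$, all other coordinates positive, $\beta<w$, and $b_j<v_j(w+\beta)$ for $j=1,2$. At such a point no preactivation vanishes at $x_1$ or $x_2$, so $q_1$ and $q_2$ are smooth nearby. On $\mathcal U$,
\[
q_1=\Omega a_1b_1-c,\qquad q_2=\Omega a_2(v_2w+X_2)-c,\qquad q_0=c-Z,
\]
where $Z=h_k(0)=\Omega\bigl(a_1\sigma(X_1)+a_2\sigma(X_2)\bigr)$.

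Put $P_j=\Omega p_j$ for $j=1,2$. Put $P_0=p_0$ if $k=0$, and $P_0=P_1+P_2$ if $k\ge1$. For $\xi\in[0,1]^2$ let $A_1=P_0\xi_1a_1$ and $A_2=(P_0\xi_2-P_2)a_2$, and consider the velocity
\begin{equation}
\label{eq:field}
\begin{aligned}
a_1'&=P_1b_1,&b_1'&=P_1a_1-A_1,&v_1'&=A_1\beta,\\
a_2'&=P_2(v_2w+X_2),&b_2'&=A_2,&v_2'&=P_2a_2w-A_2\beta,\\
w'&=P_2a_2v_2,&\beta'&=A_1v_1-A_2v_2,&c'&=p_0-p_1-p_2,\\
\omega_j'&=(a_1a_1'+a_2a_2')/\omega_j,&\eta_j'&=0.
\end{aligned}
\end{equation}

\begin{lem}
\label{lem:field}
Let $\theta\in\mathcal U$.
\begin{enumerate}
\item[(i)] If $k=0$ and $X_1,X_2\le0$, every element of $-\partial\cL/\cL$ has the form \cref{eq:field} with $\xi_j\in\partial\sigma(X_j)$.
\item[(ii)] If $k\ge1$, $X_1=X_2=0$, and $p_1+p_2\le p_0$, then \cref{eq:field} defines an element of $-\partial\cL/\cL$ for every $\xi\in[0,1]^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Only $q_0$ is nonsmooth, so
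\begin{equation}
\label{eq:subdiff}
-\partial\cL/\cL=p_1\nabla q_1+p_2\nabla q_2+p_0(\nabla c-\partial Z).
\end{equation}
In case (i), the elements of $\partial Z$ have the form $a_1\xi_1\nabla X_1+a_2\xi_2\nabla X_2$, and substitution gives \cref{eq:field}.

In case (ii), make all $\eta_j$ slightly positive and perturb $b_1,b_2$ to give $X_1,X_2$ arbitrary signs. The limits of the resulting gradients of $Z$ are
\[
\zeta(\xi)=\Omega\,(a_1\xi_1\nabla X_1+a_2\xi_2\nabla X_2)+\sum_{j=1}^k\omega_j\cdots\omega_k\,\nabla\eta_j,\qquad\xi\in\{0,1\}^2 .
\]
Making $\eta_k$ slightly negative gives the gradient $0$. By convexity, $\partial Z$ contains $\vartheta\zeta(\xi)$ for all $\vartheta\in[0,1]$ and $\xi\in[0,1]^2$. Take $\vartheta=(p_1+p_2)/p_0$. The $\eta_j$-components in \cref{eq:subdiff} then cancel, and the other components are those of \cref{eq:field}.
\end{proof}

Let $\Sigma=\mathcal U\cap\{X_1=X_2=0\}$. Using $b_j=v_j\beta$, one checks from \cref{eq:field} that along a solution in $\Sigma$ the four quantities
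\begin{equation}
\label{eq:conserved}
\begin{aligned}
K_1&=a_1^2-b_1^2-v_1^2,&K_2&=a_2^2-b_2^2-v_2^2,\\
K_3&=w^2-a_2^2,&K_4&=v_1^2-b_2^2-\beta^2
\end{aligned}
\end{equation}
are constant. Here $K_1$, $K_2$, and $K_4-K_2-K_3$ are the usual balancing laws of the three hidden units \cite{du}. The fourth law comes from the constraint $X_2=0$.

\subsection{The Reduced System}

Fix $K\in(-1,1)^4$. For $v,\beta\ge2$ and $c>0$, define a parameter by $\eta_j=0$ and the positive solutions of
\begin{equation}
\label{eq:chart}
\begin{gathered}
v_2=v,\qquad b_2=v\beta,\qquad a_2^2=v^2(1+\beta^2)+K_2,\qquad w^2=a_2^2+K_3,\\
v_1^2=\beta^2(1+v^2)+K_4,\qquad b_1=v_1\beta,\qquad a_1^2=v_1^2(1+\beta^2)+K_1,\qquad\omega_j^2=a_1^2+a_2^2 .
\end{gathered}
\end{equation}
This point lies in $\Sigma$ and satisfies \cref{eq:conserved}. Its margins are $q_0=c$ and $q_j=F_j-c$ for $j=1,2$, where $F_1=\Omega a_1b_1$ and $F_2=\Omega a_2v_2w$.

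Write $Y\simeq Y^*$ if $Y/Y^*$ is a smooth positive function of $(v^{-2},\beta^{-2},K)\in[0,\frac14]^2\times[-1,1]^4$ that equals $1$ when its first two arguments vanish. Such a ratio is bounded above and away from zero. As $v,\beta\to\infty$ it tends to $1$, and its derivatives in $\log v$ and $\log\beta$ tend to $0$, uniformly in $K$. From \cref{eq:chart},
\begin{equation}
\label{eq:orders}
a_2\simeq b_2\simeq v_1\simeq w\simeq v\beta,\qquad a_1\simeq b_1\simeq\omega_j\simeq v\beta^2,\qquad F_1\simeq a_1^{\kappa},\qquad F_2\simeq a_1^{\kappa-3}w^4 .
\end{equation}

The \emph{reduced system} for $(v,\beta,c)$ is
\begin{equation}
\label{eq:reduced}
a_1'=P_1b_1,\qquad w'=P_2a_2v_2,\qquad c'=p_0-p_1-p_2 .
\end{equation}
To trap its solutions, set
\[
\rho=(2c)^{1/\kappa},\qquad\varphi_1=c\rho^{k}e^{2c-F_1},\qquad\varphi_2=c\rho^{k+1/2}e^{2c-F_2},
\]
and define
\[
\mathcal N_K=\Bigl\{(v,\beta,c):\ v,\beta>2,\ \ c>c_0,\ \ |\kappa\varphi_1-1|<\tfrac1{10\kappa},\ \ |\kappa\varphi_2-\tfrac34|<\tfrac1{10}\Bigr\}.
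\]

\begin{lem}
\label{lem:tube}
If $c_0$ is large in terms of $L$, then $\mathcal N_K$ is nonempty, \cref{eq:reduced} defines a smooth vector field near its closure, and solutions starting in $\mathcal N_K$ remain in it for all $s\ge0$. As $c\to\infty$, uniformly in $K$ and on the closure of $\mathcal N_K$,
\[
v\sim\rho^{1/2},\quad\beta\sim\rho^{1/4},\quad F_j\sim2c,\quad P_1\sim\frac{\varphi_1}c,\quad P_2\sim\frac{\varphi_2}{cv},\quad p_0\to1,\quad c'\to1,
\]
and the logarithmic derivatives of $w$, $v_1$, and $b_2$ are all asymptotic to $\varphi_2/c$.
\end{lem}

\begin{proof}
On the closure, $\varphi_1$ and $\varphi_2$ are bounded above and away from zero, so $F_j=2c+O(\log c)$. By \cref{eq:orders}, $v\beta^2$ and $v\beta$ are then within constant factors of $\rho$ and $\rho^{3/4}$. Hence $v$ and $\beta$ tend to infinity with $c$, and both exceed $2$ on the closure when $c_0$ is large. The ratios in \cref{eq:orders} therefore tend to $1$, which gives $v\sim\rho^{1/2}$, $\beta\sim\rho^{1/4}$, and $\Omega\sim\rho^k$. The statements about $p_0$, $P_1$, $P_2$, and $c'$ follow from $p_j=p_0e^{2c-F_j}$.

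The Jacobian of $(\log a_1,\log w)$ with respect to $(\log v,\log\beta)$ tends to the invertible matrix $\left(\begin{smallmatrix}1&2\\1&1\end{smallmatrix}\right)$. So \cref{eq:reduced} defines a smooth vector field, with
\[
a_1'/a_1=(\varphi_1+o(1))/c,\qquad w'/w=(\varphi_2+o(1))/c .
\]
It follows that $v'/v$ and $\beta'/\beta$ are $O(1/c)$, and that every ratio in \cref{eq:orders} has logarithmic derivative $o(1/c)$. This proves the claim about $v_1$ and $b_2$. It also gives $F_1'=2\kappa\varphi_1+o(1)$ and $F_2'=2(\kappa-3)\varphi_1+8\varphi_2+o(1)$. Therefore
\[
\begin{split}
(\log\varphi_1)'&=-2(\kappa\varphi_1-1)+o(1),\\
\kappa\,(\log\varphi_2)'&=-2(\kappa-3)(\kappa\varphi_1-1)-8\bigl(\kappa\varphi_2-\tfrac34\bigr)+o(1).
\end{split}
\]
Since $2|\kappa-3|/(10\kappa)\le\frac15<\frac8{10}$, the field points strictly inward on the four faces defined by $\varphi_1$ and $\varphi_2$, once $c_0$ is large. Also $\frac12\le c'\le1$. So a solution can neither leave $\mathcal N_K$ nor blow up in finite time.

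Finally, at fixed $c$ the conditions $\kappa\varphi_1=1$ and $\kappa\varphi_2=\frac34$ prescribe $(\log F_1,\log F_2)$. By \cref{eq:orders}, this pair is an invertible linear function of $(\log v,\log\beta)$ plus a term that tends to zero together with its derivative. For large $c$ the contraction principle gives a solution with $v\sim\rho^{1/2}$ and $\beta\sim\rho^{1/4}$. Hence $\mathcal N_K\ne\emptyset$.
\end{proof}

\subsection{The Counterexample}

\begin{thm}
\label{thm:counterexample}
Consider a fully connected ReLU network $\R\to\R$ of depth $L\ge3$, with all weights and biases trained and at least two units in the second hidden layer. On the data of \cref{eq:data} there is a gradient flow satisfying \cref{assum:flow} with the following properties.
\begin{enumerate}
\item[(i)] $f(x;\theta(t))/\log t$ tends to $1$ for $-1\le x<0$, and to $2x-1$ for $0\le x\le1$.
\item[(ii)] The distance from the training point $x_0$ to the zero set of $f(\cdot;\theta(t))$ is asymptotic to $\frac12(2\log t)^{-1/(2L-2)}$.
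\item[(iii)] For every grading, $|z(t)|\to\infty$. For every positive grading, $\hat\theta(t)$ converges and its limit has margin zero, so \cref{con:cascade} fails.
\end{enumerate}
For $L=3$, these properties hold for every gradient flow starting in a certain nonempty open set of parameters.
\end{thm}

\begin{proof}
\emph{Step 1: additional units.} Give each additional unit of the first hidden layer a negative preactivation at $x=\pm1$. Give each additional unit of a later hidden layer negative incoming weights and a negative bias. These conditions are open, and they make those units vanish on $[-1,1]$. All parameters attached to them then have zero gradient and stay constant. It therefore suffices to treat the widths $1,2,1,\dots,1$.

\emph{Step 2: depth $L\ge4$.} Take a solution of \cref{eq:reduced} in $\mathcal N_K$ and map it into $\Sigma$ by \cref{eq:chart}. Define $A_1=v_1'/\beta$ and $A_2=b_2'$. Differentiating \cref{eq:conserved} and $\omega_j^2=a_1^2+a_2^2$ gives all the remaining equations of \cref{eq:field}. By \cref{lem:tube} and \cref{eq:orders}, the corresponding selections are
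\[
\xi_1=\frac{A_1}{P_0a_1}\sim\frac{\varphi_2}{\beta^2\varphi_1},\qquad
\xi_2=\frac{A_2/a_2+P_2}{P_0}\sim\frac{\varphi_2}{\varphi_1}.
\]
On $\mathcal N_K$ we have $0.6<\varphi_2/\varphi_1<0.9$. So for large $c_0$ we have $\xi\in[0,1]^2$ and $p_1+p_2\le p_0$. By \cref{lem:field}(ii), the curve is a gradient flow after the change of time $dt=ds/\cL$.

\emph{Step 3: depth $L=3$.} Now $\mathcal U$ is open. Let $\mathcal V\subset\mathcal U$ be the open set on which
\[
p_1|\nabla q_1|+p_2|\nabla q_2|<p_0\min\{a_1,a_2\}.
\]
Identify each $\mathcal N_K$ with its image under \cref{eq:chart}. The union $\mathcal N$ of these images is relatively open in $\Sigma$. On its closure, \cref{lem:tube} gives $p_1=O(c^{-1})$, $|\nabla q_1|=O(c^{1/2})$, $p_2=O(c^{-5/4})$, and $|\nabla q_2|=O(c^{3/4})$. So the closure of $\mathcal N$ lies in $\mathcal V$ when $c_0$ is large.

Consider any gradient flow that starts with $X_1,X_2\le0$, for as long as it stays in $\mathcal V$. Let $\zeta\in\partial Z$ be the subgradient it uses in \cref{eq:subdiff}. If $Z>0$, then some $X_j>0$, and the $b_j$-component of $\zeta$ is $\pm a_j$. The chain rule then gives
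\[
Z'=-p_0|\zeta|^2+\ip{\zeta}{p_1\nabla q_1+p_2\nabla q_2}<0 .
\]
Hence $Z$ remains zero, that is, $X_1,X_2\le0$. By \cref{lem:field}(i),
\[
\begin{split}
X_1'&=p_1a_1-(1+\beta^2+v_1^2)A_1+v_1v_2A_2,\\
X_2'&=p_2a_2w\beta+v_1v_2A_1-(1+\beta^2+v_2^2)A_2 .
\end{split}
\]
We always have $A_1\ge0$. While $X_2<0$ we have $A_2<0$, so $X_2'\ge p_2a_2w\beta>0$. Thus $X_2$ stays at zero once it gets there, and from then on $X_2'=0$ forces $A_2>0$. From then on, while $X_1<0$ we have $A_1=0$, so $X_1'\ge p_1a_1>0$.

Two conclusions follow. First, a flow in $\Sigma$ stays in $\Sigma$ as long as it stays in $\mathcal V$. There it conserves $K$ and solves \cref{eq:reduced}. By \cref{lem:tube}, a flow that reaches $\mathcal N$ therefore remains in one $\mathcal N_K$ forever. Second, fix $\theta^\circ\in\mathcal N$. Near $\theta^\circ$ the speed of the flow is bounded, and the two lower bounds on $X_2'$ and $X_1'$ are bounded away from zero. A flow starting at distance $\varepsilon$ from $\theta^\circ$ with $X_1,X_2<0$ thus reaches $\Sigma$ within distance $O(\varepsilon)$ of $\theta^\circ$. For small $\varepsilon$ it lands in $\mathcal N$. These starting points form a nonempty open set.

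\emph{Step 4: asymptotics.} In both cases $\cL<1$ initially when $c_0$ is large, and the flow eventually lies in one $\mathcal N_K$. There $\cL=e^{-c}/p_0$, so $de^c/dt=c'/p_0\to1$. Hence $m\sim c\sim\log t$ and $\rho\sim(2\log t)^{1/\kappa}$. \Cref{lem:tube} and \cref{eq:orders} give
\begin{equation}
\label{eq:powers}
a_1,b_1,\omega_j\sim\rho,\qquad a_2,b_2,v_1,w\sim\rho^{3/4},\qquad v_2\sim\rho^{1/2},\qquad\beta\sim\rho^{1/4}.
\end{equation}
For parameters in $\Sigma$, the network computes
\[
f(x)=\begin{cases}F_1-c,&-1\le x\le-\beta/w,\\ -F_1wx/\beta-c,&-\beta/w\le x\le0,\\ F_2x-c,&0\le x\le1.\end{cases}
\]
Since $F_j\sim2c$ and $\beta/w\sim\rho^{-1/2}\to0$, this proves (i). The zeros in $[-1,1]$ are $c/F_2\to\frac12$ and $-c\beta/(F_1w)\sim-\frac12\rho^{-1/2}$, which proves (ii).

For any grading, $f(\cdot;z)=f(\cdot;\theta)/m$ has Lipschitz constant at least $F_1w/(\beta m)\to\infty$. The Lipschitz constant of a network is bounded on bounded sets of parameters, so $|z|\to\infty$. Now let the grading be positive. By \cref{eq:powers}, each coordinate $\theta_j$ that is not identically zero is asymptotic to a nonzero constant times $m^{\mu_j}$, for some $\mu_j\ge0$. With $\nu=\max_j\mu_j/\lambda_j$, the point $m^{-\nu}\star\theta$ converges to a nonzero vector. Normalization is continuous on $\R^d\setminus\{0\}$ and constant on orbits, so $\hat\theta$ converges. The margin of the limit is nonnegative. If it were positive, $z$ would converge by \cref{cor:criterion}. This proves (iii).
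\end{proof}

\begin{rem}
\label{rem:exponents}
At depth three, the exponents of $\log t$ are $1$ for $c$, $\frac12$ for $a_1$ and $b_1$, $\frac38$ for $a_2$, $b_2$, $v_1$, and $w$, $\frac14$ for $v_2$, and $\frac18$ for $\beta$. The flow thus settles into a weighted scaling of its own. That scaling moves the kink at $-\beta/w$, so it is not a symmetry of the network. No rescaling of the normalized limit is even feasible, so the counterexample does not depend on how the objective or the KKT conditions in \cref{def:kkt} are phrased.
\end{rem}

\section{Scope and Remaining Questions}
\label{sec-6}

For fully connected ReLU networks with biases, \cref{con:cascade} holds at depth two in the standard grading and fails at every greater depth in all positive gradings. For a general quasi-homogeneous network, \cref{cor:criterion} identifies a vanishing normalized margin as the only way it can fail.

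All three theorems concern gradient flow, binary labels, and the exponential loss, which is the setting of the conjecture. \Cref{thm:cascade,thm:two-layer} describe limit points and do not assert that $z$ converges. We do not know whether the exceptional set in \cref{thm:cascade}(iii) can be removed in general, as it can at depth two.

At depth three the counterexample has positive probability under any initialization with an everywhere positive density. At greater depth we construct particular trajectories and do not prove that they attract an open set. In wide networks the construction leaves the additional units inactive, so it does not say how likely the collapse of the decision boundary is under standard initializations at large width.

\end{document}
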